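\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Reverse Zeno in Optimal Impact Control:\\ A Sharp Threshold for Leaving a Loaded Contact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal control is studied for systems of any dimension with one unilateral constraint and impacts with coefficient of restitution $0<e<1$. The normal acceleration is actuated, the controls are unconstrained, and the cost is smooth and uniformly convex in the control, with quadratic growth. Nothing is assumed about the impact times. We determine how an optimal trajectory enters and leaves contact at every interior time where the load (the contact force predicted by the co-state) is positive. Entry is always Zeno and is always followed by contact of positive duration. Exit is free of impacts if $e\le e_*$. If $e>e_*$, exit is reverse Zeno: it consists of infinitely many geometrically growing bounces with no first one. The threshold $e_*$ is given by an equal-area rule, and it equals $1/2$ for every cost that is quadratic in the control.

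Consequently, in every dimension $n\ge2$ there is an open set of hybrid affine quadratic regulators with $e>1/2$ that have an optimal trajectory but no optimal hybrid arc, even if arcs are continued past their Zeno times. As an example, the minimum-energy lift of a bouncing ball over a long horizon is found in closed form.
\end{abstract}

\noindent\textbf{Keywords:} Hybrid systems, Optimal control, Zeno, Impacts, Fuller phenomenon

\section{Introduction}\label{sec:intro}
An optimal trajectory of the linear quadratic regulator exists, is smooth, and can be computed from a Riccati equation. Once state-triggered resets are present, even its shape is in question. The simplest instance is a ball above a table, pushed by a force $F$:
\begin{equation}\label{eq:ball}
	\min\ \frac12\int_0^T F^2\,dt, \qquad
	\begin{cases}
		\ddot y = F-1, & y>0,\\
		\dot y^+ = -e\dot y^-, & y=0.
	\end{cases}
\end{equation}
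Suppose that the ball must have height one and velocity zero at time $T$. Clark and Oprea \cite{ClarkOprea} observed that for large $T$ it pays to let the ball come to rest through infinitely many bounces. They proposed to wait and then lift it in a single flight. Clark \cite{Clark} placed this example within the hybrid affine quadratic regulator (HAQR), where mechanical impacts appear as weakly actuated resets, and asked for a theory that covers Zeno optimal trajectories. The classical hybrid maximum principle \cite{Sussmann,DK,COG} takes a finite sequence of resets as given, so it cannot say which patterns of resets occur.

This work answers the following question for one actuated contact under positive load: \textit{how does an optimal trajectory enter contact, and how does it leave?} Entry turns out to be as in \cite{ClarkOprea}, but exit need not be. When $e>1/2$, the cheapest way to pick up the ball is to dribble it off the table with infinitely many bounces.

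The number $1/2$ has a simple origin. In \eqref{eq:ball}, the cheapest hop that starts from rest and hits the table with speed $w$ costs $w$. Starting the final flight with speed $ew$ instead of zero saves $2ew$ to first order. We show that this balance decides the matter in every dimension and for nonlinear dynamics.

Throughout, there is a single unilateral constraint, its normal acceleration is actuated, the controls are unconstrained, and the cost satisfies the convexity and growth conditions of Assumption \ref{ass:main}. The contributions are as follows.
\begin{itemize}
	\item Optimal controls are bounded. Under positive load, an optimal trajectory never grazes the constraint, never passes instantaneously through a Zeno point, and its contact intervals do not accumulate. Under negative load, impacts do not accumulate (Theorem \ref{thm:contact}).
	\item Under positive load, every entry is Zeno with asymptotic ratio $e$. An exit is reverse Zeno if and only if $e$ exceeds an explicit threshold $e_*$ (Theorem \ref{thm:junction}). If the cost is quadratic in the control, then $e_*=1/2$ and successive bounces grow by the asymptotic factor
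	\begin{equation}\label{eq:rho_quad}
		\rho = \frac{e^2(2-e)}{2e-1},
	\end{equation}
	whatever the dynamics and the weights are.
	\item The HAQR with impacts and non-negative cost always has an optimal trajectory. On an open set of data in each dimension, it has an optimal hybrid arc if and only if $e\le 1/2$ (Theorem \ref{thm:open}).
	\item Problem \eqref{eq:ball} is solved for long horizons. The single-flight strategy is not optimal at the value $e=9/16$ used in \cite{ClarkOprea}. A question of \cite{Clark} on approximating the Zeno cost is answered in the negative.
\end{itemize}
The local results concern times in $(0,T)$. Junctions at which the load is exactly zero are not classified; see Remark \ref{rmk:zero}.

The closest analogue of the exit law is Fuller's phenomenon \cite{Fuller}, which was shown to be stable by Kupka \cite{Kupka} and by Zelikin and Borisov \cite{ZB}. That phenomenon is caused by control bounds, and the related phenomenon of Robbins \cite{Robbins} by a state constraint of third order. Here there are no control bounds and the constraint has order two. The cause is the reset. Caponigro et al.\ \cite{CGPT} regularize both phenomena, as well as optimal trajectories that are assumed to be Zeno. Reverse Zeno is known in impact mechanics as a source of non-uniqueness \cite{Schatzman,Ballard} and as an effect of friction \cite{NDC}. We are not aware of earlier work showing that optimality forces it in impact systems.

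Section \ref{sec:prelim} fixes the solution concept and defines the load and the threshold. Necessary conditions are derived in \S\ref{sec:necessary}. Section \ref{sec:contact} determines the local structure of the contact set, and \S\ref{sec:junction} proves the entry and exit laws. Existence is treated in \S\ref{sec:existence} and the bouncing ball in \S\ref{sec:examples}. Section \ref{sec:conclusion} lists open problems.

\section{Preliminaries on Impact Control Systems}\label{sec:prelim}
Write the state as $x=(y,v,z)\in\R\times\R\times\R^{n-2}$ and the control as $u=(a,\omega)\in\R\times\R^{m-1}$, where $n\ge2$ and $m\ge1$. The systems considered are
\begin{equation}\label{eq:system}
	\begin{cases}
		\dot y=v,\quad \dot v=a,\quad \dot z=f(x)+B(x)u, & x\notin\Sigma,\\
		(y,v,z)^+=(y,-ev,z), & x\in\Sigma=\{y=0,\ v<0\},
	\end{cases}
\end{equation}
on $\{y\ge0\}$. The initial state is fixed, with $y(0)>0$, and the cost is
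\[
	J=\int_0^T\ell(x,u)\,dt+\varphi(x(T)).
\]
The letters $c$ and $C$ denote positive constants that may change from line to line.
\begin{ass}\label{ass:main}
	The data $f,B,\ell,\varphi$ are smooth and $0<e<1$. For $x$ in any bounded set,
	\[
		c\,\mathrm{Id}\le\ell_{uu}\le C\,\mathrm{Id},\qquad |\ell_{xu}|\le C(1+|u|),\qquad |\ell_{xx}|\le C(1+|u|^2).
	\]
\end{ass}
This assumption is in force throughout. It implies $|\ell_u|\le C(1+|u|)$ and $|\ell|+|\ell_x|\le C(1+|u|^2)$.

\begin{remark}\label{rmk:normal}
	Equation \eqref{eq:system} is a normal form. If $\dot v$ is an affine function of the control with nowhere vanishing linear part, then a state-dependent affine change of the control makes $\dot v$ its first component. This preserves Assumption \ref{ass:main} and any quadratic dependence of $\ell$ on the control. Two classes are covered in this way.
	\begin{enumerate}
		\item Mechanical systems in global coordinates with a frictionless constraint $y\ge0$, Newton's impact law, and actuated normal acceleration. Here $z$ consists of the other coordinates and their conjugate momenta. The system may be underactuated.
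		\item The affine systems $\dot x=Ax+Bu+b$ of \cite{Clark} with guard $\{\lambda^\top x=0,\ \lambda^\top Ax<0\}$ and reset $x^+=x-(1+e)(\lambda^\top Ax)d$, where
		\[
			\lambda^\top B=0,\quad \lambda^\top b=0,\quad \lambda^\top AB\ne0,\quad \lambda^\top d=0,\quad \lambda^\top Ad=1.
		\]
		Here $y=\lambda^\top x$, $v=\lambda^\top Ax$, and $z$ consists of linear coordinates that vanish on $d$.
	\end{enumerate}
\end{remark}

\subsection{Trajectories}
We use the solution concept of nonsmooth mechanics \cite{Schatzman,Ballard}, which puts no restriction on the impact times. Superscripts $\pm$ denote one-sided limits.
\begin{definition}[Trajectory]
	A pair $(x,u)$ with $u\in L^2(0,T)$ is a \textit{trajectory} if
	\begin{enumerate}
		\item $y\ge0$ is Lipschitz, $v=\dot y$ has bounded variation, and $z$ is an absolutely continuous solution of its equation in \eqref{eq:system},
		\item $dv=a\,dt+d\mu$ on $(0,T)$, where the contact force $\mu$ is a non-negative measure carried by $\{y=0\}$, and
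		\item $v^+(t)=-ev^-(t)$ whenever $0<t<T$ and $y(t)=0$.
	\end{enumerate}
	The terminal velocity $v(T)$ is $v^-(T)$; if $y(T)=0$, the value $-ev^-(T)$ is also allowed. A trajectory is \textit{optimal} if it minimizes $J$.
\end{definition}
A zero of $y$ with $v^-<0$ is an \textit{impact}. It is an isolated zero. The remaining zeros form the closed \textit{contact set}
\[
	Z=\{t\in(0,T]: y(t)=v^-(t)=0\},
\]
and impacts can accumulate only on $Z$. A \textit{junction} is a boundary point of $Z$ in $(0,T)$. A \textit{flight} is a component of $\{y>0\}$. It is \textit{complete} if $y$ vanishes at both ends, and the values of $|v|$ at these ends are its \textit{launch} and \textit{arrival} speeds.
\begin{definition}[Zeno and Hybrid Arcs]
	A time is \textit{Zeno} (resp.\ \textit{reverse Zeno}) if it is the limit of a strictly increasing (resp.\ decreasing) sequence of impacts. A trajectory without reverse Zeno times is called a \textit{hybrid arc}.
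\end{definition}
This use of the term is deliberately broad. Resets are well-ordered in time on hybrid time domains \cite{GST} and on their continuations past Zeno \cite{Ames,Clark}, so all such trajectories are included.

Impacts reduce $|v|$, and they are locally finite away from $Z$. Starting from $s$, or from the last point of $Z$ in $[s,t]$ if there is one, we obtain
\begin{equation}\label{eq:speed}
	|v^\pm(t)|\le|v^+(s)|+\int_s^t|a|,\qquad s<t.
\end{equation}
The next lemma uses the Zeno time of the uncontrolled ball as a Lyapunov function, in the spirit of \cite{OrTeel}.
\begin{lemma}\label{lem:clock}
	Let $g>0$ and $\zeta=\frac1g\big(v+\frac{1+e}{1-e}\sqrt{v^2+2gy}\big)\ge0$. Along any trajectory, if $[s_1,s_2]$ meets $Z$ in a finite set, then
	\[
		s_2-s_1\le\zeta(s_1)-\zeta(s_2)+\frac{2}{g(1-e)}\int_{s_1}^{s_2}|a+g|\,dt.
	\]
\end{lemma}
\begin{proof}
	The function $\zeta$ has the same value at $(0,-w)$ and $(0,ew)$, so it is continuous in time. On a flight,
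	\[
		\dot\zeta=-1+\frac{a+g}{g}\Big(1+\frac{1+e}{1-e}\,\frac{v}{\sqrt{v^2+2gy}}\Big)\le-1+\frac{2|a+g|}{g(1-e)}.
	\]
	Integrate over compact intervals disjoint from $Z$ and pass to the limit.
\end{proof}

\subsection{The Load and the Threshold}\label{sec:load}
Since $z$ does not jump, its co-state is defined along every trajectory by a linear equation with integrable coefficients:
\[
	\cL(x,q,u)=\ell(x,u)+q^\top\big(f(x)+B(x)u\big),\qquad \dot q=-\cL_z,\qquad q(T)=\varphi_z(x(T)).
\]
For $\pi\in\R$, let
\[
	\cH(x,q,\pi)=\min_u\,[\cL(x,q,u)-\pi a],
\]
and let $U(x,q,\pi)$ be the minimizer. Both are smooth, and the $a$-component of $U$ is $-\cH_\pi$. For bounded $(x,q)$, Assumption \ref{ass:main} gives
\begin{equation}\label{eq:growth}
	|U|\le C(1+|\pi|),\qquad |\cH_x|+|\cH_q|\le C(1+\pi^2),\qquad \cH_{\pi\pi}=-(\ell_{uu}^{-1})_{11}\le-c.
\end{equation}
\begin{definition}[Load]
	The \textit{load} along a trajectory is $g(t)=\cH_\pi(x(t),q(t),0)$.
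\end{definition}
Thus $-g$ is the normal acceleration at the unconstrained minimum of $\cL$. For the ball \eqref{eq:ball}, $g\equiv1$. Proposition \ref{prop:necessary} below shows that the contact force on an optimal contact interval is $\max(g,0)$. At an end of such an interval, $g>0$ therefore means that the contact force does not tend to zero.

Fix $t_*\in Z$. Let $x_*,q_*,g$ be the state, co-state, and load at $t_*$, and set
\begin{gather*}
	U_*(\pi)=U(x_*,q_*,\pi),\qquad h(\pi)=\cH(x_*,q_*,\pi)-\cH(x_*,q_*,0),\\
	G(\pi)=\int_0^\pi h,\qquad S(\alpha,\beta)=\int_0^1h\big((1-\theta)\alpha+\theta\beta\big)\,d\theta .
\end{gather*}
The function $h$ is strongly concave, with $h(0)=0$ and $h'(0)=g$. For $\alpha\neq\beta$, we have $S=(G(\alpha)-G(\beta))/(\alpha-\beta)$.

For the rest of this section, let $g>0$. Then $h$ has one more zero $\bar\pi>0$ and is positive exactly on $(0,\bar\pi)$. Hence $G$ decreases on $(-\infty,0]$ and increases on $[0,\bar\pi]$. Jensen's inequality gives $S(\bar\pi,-\bar\pi)<0$, that is, $G(-\bar\pi)>G(\bar\pi)$. The following is therefore well defined.
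\begin{definition}[Threshold]
	The \textit{threshold} at $t_*$ is the unique $e_*\in(0,1)$ satisfying the equal-area rule
	\[
		\int_{-e_*\bar\pi}^{\bar\pi}h(\pi)\,d\pi=0.
	\]
\end{definition}
Let $\iota$ be the continuous decreasing involution of $K=[-e_*\bar\pi,\bar\pi]$ with $G\circ\iota=G$.
\begin{lemma}\label{lem:area}
	\begin{enumerate}
		\item The function $\sigma(\alpha)=S(\alpha,-e\alpha)$ has exactly two zeros, $0$ and $k>0$. It is positive between them and $\sigma'(0)>0>\sigma'(k)$. The numbers $\bar\pi-k$ and $e-e_*$ have the same sign.
		\item If $S(\alpha,\beta)=0$ and $\alpha\ne\beta$, then
		\begin{equation}\label{eq:partials}
			S_\alpha=\frac{h(\alpha)}{\alpha-\beta},\qquad S_\beta=-\frac{h(\beta)}{\alpha-\beta}.
		\end{equation}
		\item If $S=0$, $S_\alpha\ge0$, and $S_\beta\ge0$ at $(\alpha,\beta)$, then $\alpha\in K$ and $\beta=\iota(\alpha)$.
	\end{enumerate}
\end{lemma}
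\begin{proof}
	The function $\sigma$ is strongly concave, with $\sigma(0)=0$ and $\sigma'(0)=g(1-e)/2$. Moreover, $\sigma(\bar\pi)$ has the sign of $G(\bar\pi)-G(-e\bar\pi)$, which is that of $e_*-e$. This proves the first claim. The second follows by differentiating the quotient.

	For the third, if $\alpha=\beta$, then $h(\alpha)=0$ and $h'(\alpha)\ge0$, so $\alpha=0$. If $\alpha>\beta$, then \eqref{eq:partials} gives $h(\alpha)\ge0\ge h(\beta)$. Hence $\beta\le0\le\alpha\le\bar\pi$, and $G(\alpha)=G(\beta)$ gives the claim. The case $\alpha<\beta$ is symmetric.
\end{proof}
For $0<\alpha\le\bar\pi$ and a scale $r>0$, define the \textit{model flight}
\begin{equation}\label{eq:model}
	\pi=\alpha-t/r,\qquad u=U_*(\pi),\qquad v=r\,h(\pi),\qquad y=r^2\big(G(\alpha)-G(\pi)\big),
\end{equation}
which lasts from $t=0$ until $\pi=\iota(\alpha)$. It satisfies $\dot y=v$ and $\dot v=-h'(\pi)=a$. The height vanishes at both ends and is positive in between. When $\alpha=\bar\pi$ the launch speed is zero, and we call it a \textit{hop}.

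\section{Necessary Conditions}\label{sec:necessary}
In \S\ref{sec:necessary}--\ref{sec:junction}, $(x,u)$ is an optimal trajectory. Competitors are made by modifying $(y,v,u)$ and solving again for $z$. None of them changes $(y,v)(T)$, so all results of these sections also hold when $(y,v)(T)$ is prescribed. For an interval $I$, let
\[
	E(I)=\int_I(1+|u|^2)\,dt.
\]
We begin with the classical increment formula, in a form that allows pieces to be cut and pasted.
\begin{lemma}\label{lem:increment}
	For $i=0,1$, consider $z_i'=F_i(s,z_i)$ on $[0,s_f]$ with a common initial value, and let $J_i=\int L_i(s,z_i)\,ds+\Psi(z_i(s_f))$. The data are measurable in $s$ and smooth in $z$. Suppose that $z_0$ stays in a fixed ball and, with norms in $z$ taken over a larger concentric ball,
	\[
		\int\|(F_0,L_0)\|_{C^2}\,ds\le C,\qquad \Delta:=\int\|(F_1-F_0,L_1-L_0)\|_{C^1}\,ds\ \text{ is small}.
	\]
	Let $\cL_i=L_i+q^\top F_i$, where $q'=-\partial_z\cL_0(s,z_0)$ and $q(s_f)=\Psi_z(z_0(s_f))$. Then $z_1$ exists on $[0,s_f]$ and
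	\[
		J_1-J_0=\int(\cL_1-\cL_0)(s,z_0(s))\,ds+O(\Delta^2).
	\]
\end{lemma}
\begin{proof}
	By Gronwall's inequality, $z_1$ exists and $\delta z=z_1-z_0=O(\Delta)$. The terminal costs differ by $q^\top\delta z(s_f)+O(\Delta^2)$. Writing the first term as $\int(q^\top\delta z)'$ gives
	\[
		J_1-J_0=\int\big[\cL_1(z_1)-\cL_0(z_0)-\partial_z\cL_0(z_0)\delta z\big]\,ds+O(\Delta^2).
	\]
	By Taylor's formula, this is $\int(\cL_1-\cL_0)(z_1)+O(\Delta^2)$. Replacing $z_1$ by $z_0$ changes it by $O(\Delta^2)$.
\end{proof}
The flight equations and the jump condition below are those of the hybrid maximum principle \cite{Sussmann,DK}. We derive them because the impacts may accumulate and because one constant $H$ must serve for all flights.
\begin{proposition}\label{prop:necessary}
	\begin{enumerate}
		\item Almost everywhere on $Z$, the control minimizes $\cL(x,q,\cdot)$ over $\{a\le0\}$. In particular, $a=-\max(g,0)$ there.
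		\item On the closure of each flight there are absolutely continuous functions $\pi,p$ with
		\begin{equation}\label{eq:EL}
			u=U(x,q,\pi),\qquad \dot\pi=p+\cL_v,\qquad \dot p=-\cL_y.
		\end{equation}
		\item There is a constant $H$ such that, on every flight,
		\begin{equation}\label{eq:energy}
			pv+\cH(x,q,\pi)=H.
		\end{equation}
		\item At every impact in $(0,T)$, $\pi^-=-e\pi^+$.
	\end{enumerate}
\end{proposition}
\begin{proof}
	For each variation of size $\varepsilon$ below, Assumption \ref{ass:main} gives $\Delta=O(\varepsilon)$ in Lemma \ref{lem:increment} and a Taylor remainder $O(\varepsilon^2)$.

	Varying $\omega$ gives $\cL_\omega=0$ almost everywhere. At almost every point of $Z$ we have $\dot v=0$, so $-a$ is the density of the absolutely continuous part of $\mu$ there. Thus $a\le0$ on $Z$, and it may be replaced there by any non-positive $L^2$ function without changing $y$. Convex variations give the first claim.

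	Now let $\tilde t=t+\varepsilon\psi(t)$ and $\tilde y(\tilde t)=y(t)+\varepsilon\phi(t)$, and carry $\omega$ along unchanged. Here $\psi(0)=0$, and $\dot\psi$ is smooth with compact support in $\{y>0\}\cap(0,T)$. On flights, the variations of $v$ and $a$ are $\chi=\dot\phi-v\dot\psi$ and $\dot\chi-a\dot\psi$. Elsewhere, $(y,v,u)$ is only translated in time. With $\pi:=\cL_a$, the first variation of the cost is
	\[
		\delta J=\int\big[\cL\dot\psi+\cL_y\phi+\cL_v\chi+\pi(\dot\chi-a\dot\psi)\big]\,dt.
	\]
	Take $\psi=0$ and $\phi$ smooth with compact support in a flight. Then $\delta J=0$ says that the distribution $p=\dot\pi-\cL_v$ satisfies $\dot p=-\cL_y$. As $\cL_y$ and $\cL_v$ are integrable, the second claim follows. Substituting \eqref{eq:EL} gives
	\begin{equation}\label{eq:variation}
		\delta J=\int(pv+\cH)\dot\psi\,dt+\sum_{\text{flights}}\big[\pi\chi-p\phi\big]_{\text{start}}^{\text{end}}.
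	\end{equation}
	For $\phi=0$, this must vanish whenever $\int\dot\psi=0$, which proves \eqref{eq:energy}. Finally, take $\psi=0$ and a piecewise smooth $\phi$ supported near an impact, with $\phi=0$, $\dot\phi^-=-1$, and $\dot\phi^+=e$ at the impact. This is admissible for both signs of $\varepsilon$, and \eqref{eq:variation} gives $\pi^-+e\pi^+=0$.
\end{proof}
From now on, $u$ is the representative given by the first two claims. The constant $H$ is the price of time. It lets us compare pieces of different durations.
\begin{lemma}\label{lem:prices}
	Let $t_*\in Z\cap(0,T)$ and $\Lambda(u)=\cL(x_*,q_*,u)-H$. Suppose that a competitor is made by one or more of the following operations, and that its duration is restored to $T$ by a time change in a fixed compact part of the first flight. Then the change in $J$ is the sum of the corresponding terms.
	\begin{enumerate}
		\item Deleting an interval $I$ that shrinks to $t_*$ contributes $-\int_I\Lambda(u)\,dt+o(E(I))$.
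		\item Inserting at $t_*$ a piece of duration $\tau\to0$, with bounded control $\tilde u$ and $(\tilde y,\tilde v)=O(\tau)$, contributes $\int\Lambda(\tilde u)\,dt+o(\tau)$.
		\item If a flight starts at $t_*$, raising its launch speed from $0$ to a small $w>0$ contributes $-\pi^+(t_*)w+o(w)$. If a flight ends at $t_*$, raising its arrival speed to $w$ contributes $-\pi^-(t_*)w+o(w)$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Put both trajectories on a common parameter interval. Set $F_1=L_1=0$ on the deleted piece, and $F_0=L_0=0$ on the inserted piece, where $(z_0,q)$ then keeps its value at $t_*$. In Lemma \ref{lem:increment}, $\Delta=O(E(I)+\tau+w)$, and the leading term is additive.

	The state and $q$ are continuous at $t_*$. Hence the deleted and inserted pieces give $-\int_I\cL(x_*,q_*,u)+o(E(I))$ and $\int\cL(x_*,q_*,\tilde u)+o(\tau)$. By \eqref{eq:variation}, restoring the duration gives $H(|I|-\tau)$ to first order. The third operation is $\tilde y=y+w\phi$, where $\phi\ge0$ is smooth and supported on one side of $t_*$, with $\phi(t_*)=0$ and $|\dot\phi(t_*)|=1$. Its contribution is read from \eqref{eq:variation}.
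\end{proof}

\section{Structure of the Contact Set}\label{sec:contact}
Fix $t_*\in Z$ and let $h_0=\cH(x_*,q_*,0)-H$, so that $\min_u[\Lambda(u)-\pi a]=h(\pi)+h_0$.

\subsection{Short Flights}
\begin{lemma}\label{lem:short}
	Consider a complete flight $(s,s+\tau)$ with launch speed $v_0$ and arrival speed $w$. Let $\alpha=\pi^+(s)$ and $\beta=\pi^-(s+\tau)$. Let $\eta=E(I)$, where $I$ is the smallest interval containing the flight and $t_*$. For small $\eta$, the numbers $\alpha,\beta$ are bounded independently of the flight, and
	\begin{gather}
		\pi(s+\theta\tau)=(1-\theta)\alpha+\theta\beta+O(\eta),\qquad \tau p^+(s)=\beta-\alpha+O(\eta),\label{eq:affine}\\
		S(\alpha,\beta)+h_0=O(\eta),\qquad \frac{v_0}{\tau}=S_\alpha(\alpha,\beta)+O(\eta),\qquad \frac w\tau=S_\beta(\alpha,\beta)+O(\eta).\label{eq:generating}
	\end{gather}
\end{lemma}
\begin{proof}
	The velocity vanishes somewhere in the flight. Hence $|v|\le\eta$, $y\le\tau\eta$, and $|x-x_*|+|q-q_*|=O(\eta)$ on it. Since $\int(|\cL_y|+|\cL_v|)=O(\eta)$, equations \eqref{eq:EL} give \eqref{eq:affine}.

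	Integrating by parts over the flight, $\int pv=\int y\cL_y=O(\tau\eta^2)$. Let $N=1+|\alpha|+|\beta|$. Averaging \eqref{eq:energy} and using \eqref{eq:growth} and \eqref{eq:affine}, we get $S+h_0=O(\eta N^2)$. Strong concavity gives $S+h_0\le C-cN^2$. So $N$ is bounded for small $\eta$, and the first relation in \eqref{eq:generating} holds.

	It follows that $a(s+\theta\tau)=-h'((1-\theta)\alpha+\theta\beta)+O(\eta)$. Since $y$ vanishes at both ends, $v_0/\tau=-\int_0^1(1-\theta)a\,d\theta$ and $w/\tau=-\int_0^1\theta a\,d\theta$. These are the other two relations.
\end{proof}
\begin{corollary}\label{cor:bounded}
	Every optimal control is bounded.
\end{corollary}
\begin{proof}
	By Proposition \ref{prop:necessary}, $u$ is bounded on $Z$ and on each flight. Any sequence of distinct flights has a subsequence of complete flights shrinking to a point of $Z$, and Lemma \ref{lem:short} bounds $u$ along it.
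\end{proof}

\subsection{Exclusion of Loops}
\begin{definition}[Loop]
	An interval $[s_1,s_2]\subset(0,T)$ with $s_1<s_2$ is a \textit{loop} if $(y,v^-)(s_1)=(y,v^-)(s_2)$.
\end{definition}
Deleting a loop respects the constraint and the impact law. On a loop, $\int a=-\mu([s_1,s_2))\le0$.

Suppose that $t_*<T$ and $g\ne0$. Let $u_*=(a_*,\omega_*)$ minimize $\Lambda$ over $\{a\le0\}$, and put $\Lambda_*=\Lambda(u_*)$ and $\pi_*=\Lambda_a(u_*)$. If $g>0$, then $a_*=-g$ and $\pi_*=0$. If $g<0$, then $a_*=0$ and $\pi_*<0$. In both cases $\Lambda_*=h(\pi_*)+h_0$, and strong convexity gives
\begin{equation}\label{eq:convex}
	\Lambda(u)\ge\Lambda_*+\pi_*a+c|u-u_*|^2.
\end{equation}
\begin{lemma}\label{lem:noloop}
	In this setting, $\Lambda_*\ge0$. If $\Lambda_*>0$, some neighborhood of $t_*$ contains no loop. If $g>0$, some neighborhood of $t_*$ contains no loop that meets $Z$ in a finite set.
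\end{lemma}
\begin{proof}
	Inserting a short contact interval with control $u_*$ gives $\Lambda_*\ge0$, by Lemma \ref{lem:prices}. For a loop $I$, \eqref{eq:convex} gives
	\[
		\int_I\Lambda(u)\ge\Lambda_*|I|+c\int_I|u-u_*|^2.
	\]
	If $\Lambda_*>0$, the right side is at least $cE(I)$. The same holds if $g>0$ and $I\cap Z$ is finite, since Lemma \ref{lem:clock} and the Cauchy--Schwarz inequality then give $|I|\le C\int_I(a+g)^2$. In either case, deleting a loop close enough to $t_*$ would lower the cost.
\end{proof}
Loops are produced by a topological fact about the $(y,v)$-plane: a path leaving the origin must cross a spiral that converges to it.
\begin{lemma}\label{lem:cross}
	If $t_*\in(0,T)$ is an isolated point of $Z$ at which impacts accumulate, then every neighborhood of $t_*$ contains a loop.
\end{lemma}
\begin{proof}
	Let $\delta>0$ be so small that $t_*$ is the only point of $Z$ in $[t_*-\delta,t_*+\delta]$. Suppose first that $t_*$ is Zeno. The flights before it have launch and arrival speeds $v_j,w_j>0$ that tend to zero, and $v_{j+1}=ew_j$. So $ew_j\le v_j$ for arbitrarily large $j$.

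	For such a $j$, let $\Gamma$ be the closure of the curve traced by flight $j$ in the half-plane $P=\{y\ge0\}$. Let $\mathcal R$ be the component of $P\setminus\Gamma$ containing the origin. By the Jordan curve theorem, $\mathcal R$ meets $\{y=0\}$ exactly in $\{-w_j<v<v_j\}$, and it lies in every half-disc about the origin that contains $\Gamma$. Since $ew_j\le v_j$, the reset maps guard points of $\mathcal R$ into $\mathcal R$.

	For large $j$, flight $j$ lies in $(t_*-\delta,t_*)$, and $(y,v^-)(t_*+\delta)\ne0$ lies outside $\mathcal R$. The trajectory thus leaves $\mathcal R$ at a first time $s_2\in(t_*,t_*+\delta]$. It cannot leave by a reset, so $(y,v^-)(s_2)\in\Gamma$. This gives a loop.

	If $t_*$ is reverse Zeno, there are flights arbitrarily close to it with $ew_j\ge v_j$. For these, the inverse of the reset preserves $\mathcal R$, and the same argument applies with the trajectory followed backward from $t_*$.
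\end{proof}
\begin{theorem}\label{thm:contact}
	Under Assumption \ref{ass:main}, let $t_*$ be a junction of an optimal trajectory.
	\begin{enumerate}
		\item If $g(t_*)>0$, then $h_0=0$ and, for small $\delta>0$, the set $Z\cap(t_*-\delta,t_*+\delta)$ is either $[t_*,t_*+\delta)$ or $(t_*-\delta,t_*]$.
		\item If $g(t_*)<0$, then some neighborhood of $t_*$ contains no impact.
	\end{enumerate}
\end{theorem}
\begin{proof}
	Let $g>0$. The closure of a gap of $Z$ is a loop that meets $Z$ in two points. By Lemma \ref{lem:noloop}, $Z$ is therefore connected near $t_*$.

	Suppose that $t_*$ is isolated in $Z$. By Lemmas \ref{lem:noloop} and \ref{lem:cross}, one flight ends and another starts at $t_*$. Since $y\ge0$, we have $-h'(\pi^\pm)=a^\pm(t_*)\ge0$, and so $\pi^\pm>0$. Raising the arrival speed to $w$ and the launch speed to $ew$ changes the cost by $-(\pi^-+e\pi^+)w+o(w)<0$, a contradiction. Hence $t_*$ is an endpoint of a nondegenerate contact interval. Its subintervals are loops, so $h_0=\Lambda_*=0$ by Lemma \ref{lem:noloop}.

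	Let $g<0$. If $\Lambda_*>0$, there are no loops near $t_*$. Then $t_*$ is isolated in $Z$, and Lemma \ref{lem:cross} gives the claim. If $\Lambda_*=0$, then $h+h_0$ has its maximum value $0$ at $\pi_*$, because $h'(\pi_*)=-a_*=0$. By \eqref{eq:generating}, $(\alpha,\beta)\to(\pi_*,\pi_*)$ along any flights shrinking to $t_*$. If impacts accumulated at $t_*$, the flights on both sides of them would shrink to $t_*$. The jump condition would then give $\pi_*=-e\pi_*$, which is false.
\end{proof}
In the first part of the theorem, we call $t_*$ an \textit{entry} in the case $[t_*,t_*+\delta)$ and an \textit{exit} in the case $(t_*-\delta,t_*]$.
\begin{remark}\label{rmk:zero}
	Without a condition on the load, the contact set has no structure. Let $Y\ge0$ be smooth with $Y(0)>0$, and take $z=t$, $\ell=\frac12(a-\ddot Y(z))^2$, and $\varphi=0$. Then $y=Y$ is optimal for its initial state, and $Z=\{Y=0\}$ can be any compact subset of $(0,T]$.
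\end{remark}

\section{Entry and Exit}\label{sec:junction}
Let $t_*$ be a junction with $g>0$, so that $h_0=0$. On the side of $t_*$ that is free of $Z$, either a flight is adjacent to $t_*$ or impacts accumulate at $t_*$. In the second case, number the impacts $t_j$ in increasing order. Thus $t_j\to t_*$ as $j\to+\infty$ at an entry and as $j\to-\infty$ at an exit, and all limits are taken in this sense. Let $\tau_j,v_j,w_j,\alpha_j,\beta_j$ be the quantities of Lemma \ref{lem:short} for the flight $(t_j,t_{j+1})$. Then
\begin{equation}\label{eq:links}
	v_{j+1}=ew_j,\qquad \beta_j=-e\alpha_{j+1}.
\end{equation}

\subsection{Accumulating Impacts}
\begin{lemma}\label{lem:cascade}
	If impacts accumulate at an entry, then $\alpha_j\to0$. If they accumulate at an exit, then $e\ge e_*$ and $\alpha_j\to k$.
\end{lemma}
\begin{proof}
	The map $\Phi=-\iota/e$ is continuous and strictly increasing on $K$. By \eqref{eq:generating}, \eqref{eq:links}, and Lemma \ref{lem:area}, every limit point of the bounded sequence $(\alpha_j,\alpha_{j+1})$ has the form $(\alpha,\Phi(\alpha))$ with $\alpha\in K$. The compact set $\Omega\subset K$ of limit points of $\alpha_j$ therefore satisfies $\Phi(\Omega)=\Omega$. Its minimum and maximum are fixed points of $\Phi$. Fixed points are zeros of $\sigma$, so they belong to $\{0,k\}$.

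	Suppose that both $0$ and $k$ lie in $\Omega$. Then $\alpha_j\ge k/2>\alpha_{j+1}$ infinitely often. In the limit, $\alpha\ge k/2\ge\Phi(\alpha)$ for some $\alpha\in K$, whence $\Phi(k/2)\le k/2$. But $\sigma(k/2)>0$ means $G(k/2)>G(-ek/2)$, which gives $\Phi(k/2)>k/2$. Hence $\alpha_j$ converges to some $\alpha\in\{0,k\}\cap K$.

	By \eqref{eq:generating} and \eqref{eq:links},
	\[
		\frac{v_{j+1}-v_j}{\tau_j}\to(eS_\beta-S_\alpha)(\alpha,-e\alpha)=-\sigma'(\alpha).
	\]
	Near $t_*$, the launch speeds therefore decrease in time if $\alpha=0$ and increase if $\alpha=k$. They are positive and tend to zero at $t_*$. This forces $\alpha=0$ at an entry and $\alpha=k$ at an exit. Finally, $k\in K$ means $e\ge e_*$.
\end{proof}
At the threshold itself, the limit map does not decide the question, and the error terms have to be followed.
\begin{lemma}\label{lem:critical}
	If $e=e_*$, impacts do not accumulate at an exit.
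\end{lemma}
\begin{proof}
	Suppose that they do. Then $(\alpha_j,\beta_j)\to(\bar\pi,-e\bar\pi)$, where $S_\alpha=0<S_\beta$ by \eqref{eq:partials}. Write $\asymp$ for equality up to positive constant factors. We have $v_j=ew_{j-1}\asymp\tau_{j-1}$ and $v_j/\tau_j\to0$, so
	\[
		\gamma_j:=\tau_{j-1}/\tau_j\to0\qquad(j\to-\infty).
	\]
	In particular, $t_j-t_*=O(\tau_{j-1})$. As $u$ is bounded, flight $j$ has $\eta=O(\tau_j)$, and $(x^+,q)(t_j)$ is within $O(\tau_{j-1})$ of $(x_*,q_*)$. Evaluating \eqref{eq:energy} just after $t_j$ gives
	\[
		h(\alpha_j)=-p^+(t_j)v_j+O(\tau_{j-1}).
	\]
	By \eqref{eq:affine}, $-\tau_jp^+(t_j)\to(1+e)\bar\pi$. The first term on the right is thus $\asymp\gamma_j$, while the second is $o(\gamma_j)$. Since $h'(\bar\pi)<0$,
	\begin{equation}\label{eq:defect}
		\bar\pi-\alpha_j\asymp\gamma_j.
	\end{equation}
	Next, \eqref{eq:generating}, $G'(\bar\pi)=0$, and the equal-area rule give
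	\[
		G(\beta_j)=G(\alpha_j)+O(\tau_j)=G(-e\bar\pi)+O(\gamma_j^2+\tau_j).
	\]
	As $G'(-e\bar\pi)\ne0$, we get $\beta_j+e\bar\pi=O(\gamma_j^2+\tau_j)$. The left side is $e(\bar\pi-\alpha_{j+1})$. So \eqref{eq:defect} yields
	\[
		\gamma_{j+1}\le C\gamma_j^2+C\tau_{j+1}\gamma_{j+1}.
	\]
	Hence $\gamma_{j+1}\le2C\gamma_j^2\le\gamma_j$ for all sufficiently negative $j$. A positive sequence with this property cannot tend to zero as $j\to-\infty$.
\end{proof}

\subsection{The Junction Laws}
\begin{theorem}\label{thm:junction}
	Under Assumption \ref{ass:main}, let $t_*$ be a junction of an optimal trajectory with $g(t_*)>0$. Let $U_*,h,\bar\pi,e_*,k$ be as in \S\ref{sec:load}. Then exactly one of the following holds.
	\begin{enumerate}
		\item The junction is an entry. It is a Zeno time, $\tau_{j+1}/\tau_j\to e$, and the control is continuous at $t_*$.
		\item The junction is an exit and $e\le e_*$. A flight starts at $t_*$, and the control jumps from $U_*(0)$ to $U_*(\bar\pi)$.
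		\item The junction is an exit and $e>e_*$. It is a reverse Zeno time and, uniformly in $\theta\in(0,1)$,
		\[
			\frac{\tau_{j+1}}{\tau_j}\to\rho:=-\frac{e\,h(-ek)}{h(k)}>1,\qquad u(t_j+\theta\tau_j)\to U_*\big(k-(1+e)k\theta\big).
		\]
	\end{enumerate}
\end{theorem}
\begin{proof}
	By Theorem \ref{thm:contact}, $t_*$ is an entry or an exit. On the contact side, $u\to U_*(0)$ by Proposition \ref{prop:necessary}.

	Suppose that a flight is adjacent to $t_*$. Its value of $\pi$ at $t_*$ satisfies $h(\pi)=0$ by \eqref{eq:energy}, and $-h'(\pi)=a\ge0$ because $y\ge0$. Hence $\pi=\bar\pi$. Now consider a hop \eqref{eq:model} with small arrival speed $w$. Its duration is proportional to $w$, and $\Lambda=h(\pi)+\pi a$ along it. Using the equal-area rule and $\int v=0$,
	\[
		\int\Lambda\,dt=\int h(\pi)\,dt+\big[\pi v\big]+\frac1r\int v\,dt=e_*\bar\pi w.
	\]
	At an exit, insert this hop at $t_*$ and raise the launch speed of the flight to $ew$. By Lemma \ref{lem:prices}, the cost changes by
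	\begin{equation}\label{eq:gain}
		(e_*-e)\bar\pi w+o(w).
	\end{equation}
	So a flight can start at an exit only if $e\le e_*$. At an entry, raise the arrival speed of the flight to $w$, and insert a hop run backward in time, with launch speed $ew$ and arrival speed zero. The cost changes by $(ee_*-1)\bar\pi w+o(w)<0$. So a flight never ends at an entry.

	Together with Lemmas \ref{lem:cascade} and \ref{lem:critical}, this shows that impacts accumulate at every entry, and that they accumulate at an exit if and only if $e>e_*$. In these cases $(\alpha_j,\beta_j)\to(\alpha,-e\alpha)$, with $\alpha=0$ and $\alpha=k<\bar\pi$ respectively. The limits of the control follow from \eqref{eq:affine}. Since $S_\alpha(\alpha,-e\alpha)>0$,
	\[
		\frac{\tau_{j+1}}{\tau_j}=\frac{ew_j/\tau_j}{v_{j+1}/\tau_{j+1}}\to\frac{eS_\beta}{S_\alpha}(\alpha,-e\alpha).
	\]
	For $\alpha=0$ this equals $e$. For $\alpha=k$ it equals $\rho$ by \eqref{eq:partials}, and it exceeds one because $\sigma'(k)<0$.
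\end{proof}
For quadratic costs, the system drops out of these formulas. Let $D=1-e+e^2$.
\begin{corollary}\label{cor:half}
	In Theorem \ref{thm:junction}, suppose that $\ell$ is a quadratic polynomial in $u$, with coefficients depending on $x$. Then $e_*=1/2$. For $e\le1/2$, the control component $a$ jumps from $-g$ to $g$ at an exit. For $e>1/2$, the ratio $\rho$ is given by \eqref{eq:rho_quad}, and
	\[
		a(t_j+\theta\tau_j)+g\to\frac{3(1-e)g}{D}\big(1-(1+e)\theta\big).
	\]
\end{corollary}
\begin{proof}
	Here $h(\pi)=g\pi-\pi^2/(2M)$ for some $M>0$. Thus $a=-g+\pi/M$, $\bar\pi=2Mg$, and
	\[
		\sigma(\alpha)=\frac{g(1-e)}2\alpha-\frac{D}{6M}\alpha^2,\qquad k=\frac{3Mg(1-e)}{D}.
	\]
	It follows that $\bar\pi-k=Mg(2e-1)(1+e)/D$ and $\bar\pi+ek=Mg(2-e)(1+e)/D$. The first identity gives $e_*=1/2$. Both give $\rho=e^2(\bar\pi+ek)/(\bar\pi-k)=e^2(2-e)/(2e-1)$.
\end{proof}

\section{Existence of Optimal Hybrid Arcs}\label{sec:existence}
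The junction laws determine the global shape of an optimal trajectory whose junctions all have positive load.
\begin{proposition}\label{prop:global}
	Suppose that an optimal trajectory has $T\notin Z$ and $g>0$ at every junction. Then $Z$ is a finite union of nondegenerate compact intervals. The trajectory is a hybrid arc if and only if $e\le e_*$ at every exit. In either case, its cost is a limit of costs of trajectories with bounded controls, finitely many impacts, and finitely many contact intervals.
\end{proposition}
\begin{proof}
	The junctions form a compact set, which is discrete by Theorem \ref{thm:contact}. The first two claims now follow from Theorems \ref{thm:contact} and \ref{thm:junction}.

	At a reverse Zeno exit, let $d=t_j-t_*$. Replace $y$ on $[t_*,t_j]$ by $w_{j-1}s^2(d-s)/d^2$, where $s=t-t_*$. By \eqref{eq:speed} and Corollary \ref{cor:bounded}, $w_{j-1}\le Cd$, so the new acceleration is bounded independently of $j$. At an entry, use the reversed cubic on $[t_j,t_*]$, noting that $v_j\le C\tau_j$. By Lemma \ref{lem:increment}, the change in cost tends to zero as $t_j\to t_*$.
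\end{proof}
\begin{definition}[HAQR with Impacts]
	The problem is an \textit{HAQR with impacts} if $f$ is affine, $B$ is constant, and $\ell,\varphi$ are non-negative polynomials of degree at most two, with $\ell_{uu}$ positive definite.
\end{definition}
This includes the HAQR of \cite{Clark} for the affine systems in Remark \ref{rmk:normal}, whenever its running cost is non-negative.
\begin{proposition}\label{prop:exist}
	Every HAQR with impacts has an optimal trajectory.
\end{proposition}
\begin{proof}
	Any smooth $y>0$ with the given initial data defines a trajectory. Take a minimizing sequence $(x_i,u_i)$. We have $\ell\ge c|u-u_0(x)|^2$, where the minimizer $u_0$ of $\ell(x,\cdot)$ is affine. By \eqref{eq:speed} and Gronwall's inequality, $x_i$ is uniformly bounded and $u_i$ is bounded in $L^2$. Then $\mu_i((0,T))=v_i^-(T)-v(0)-\int a_i$ is bounded, so $v_i$ has uniformly bounded variation.

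	Along a subsequence, $u_i\to u$ weakly, $v_i\to v$ almost everywhere, $(y_i,z_i)\to(y,z)$ uniformly, and $v_i(T)$ converges. The equation for $z$ passes to the limit. The measure $\mu=dv-a\,dt$ is non-negative. It vanishes on $\{y>0\}$, where $v_i$ converges locally uniformly.

	It remains to check the impact law. Let $y(t)=0$ and $w=-v^-(t)$. Choose $s<t$ close to $t$ with $v_i(s)\to v(s)$. On $I=[s,2t-s]\cap[0,T]$ we have $\int_I|a_i|\le C\sqrt{t-s}$. If $w=0$, then \eqref{eq:speed} shows that $v_i$ is uniformly small on $I$ for large $i$. If $w>0$, then $v_i$ stays close to $-w$ until its first impact in $I$, if there is one, and close to $ew$ afterward. Let $s\to t$. For $t<T$ we obtain $v^+(t)\in\{-w,ew\}$, and $y\ge0$ selects $ew$. For $t=T$ we obtain $\lim v_i(T)\in\{-w,ew\}$, which is an allowed terminal velocity.

	The limit is thus a trajectory. It is optimal because $\ell$ is convex.
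\end{proof}
\begin{theorem}\label{thm:open}
	Fix $n\ge2$, $m\ge1$, $e\in(0,1)$, an initial state with $y(0)>0$, an affine $f$, and a constant $B$. Let
	\[
		\ell_0=\tfrac12(a+1)^2+\tfrac12|\omega|^2,\qquad \varphi_0=10(y-1)^2+10v^2,\qquad T>\zeta_0+\frac{2\sqrt{6T}}{1-e},
	\]
	where $\zeta_0$ is the initial value of $\zeta$ in Lemma \ref{lem:clock} with $g=1$. Consider any HAQR with impacts whose data, including the coefficient of restitution, are sufficiently close to these. Then every optimal trajectory has finitely many contact intervals, and at least one. Moreover:
	\begin{enumerate}
		\item If the coefficient of restitution is at most $1/2$, every optimal trajectory is a hybrid arc with finitely many Zeno times.
		\item If it exceeds $1/2$, the infimum of $J$ over hybrid arcs equals the optimal cost and is not attained.
	\end{enumerate}
\end{theorem}
\begin{proof}
	Take $\omega=0$, and $a=-1$ until time $T-\sqrt6>\zeta_0$, by which time the system is in contact. Then follow $y=3s^2-2s^3$, where $s$ runs linearly from $0$ to $1$. For $(\ell_0,\varphi_0)$ this costs $\frac23\sqrt6<2$. The optimal cost is therefore below $2$ for all nearby data.

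	The bounds on $x$ and $\|u\|_{L^2}$ in Proposition \ref{prop:exist} are uniform over such data. For data close enough, every optimal trajectory thus satisfies $\int\ell_0+\varphi_0<3$. Its co-state $q$ is uniformly small, since $\ell_0$ and $\varphi_0$ do not depend on $z$. So its load is uniformly close to $1$.

	From $\varphi_0<3$ we get $y(T)>0$. From $\int|a+1|\le\sqrt{6T}$, Lemma \ref{lem:clock}, and the choice of $T$, we get $Z\ne\emptyset$. Hence there is at least one exit, and the claims follow from Propositions \ref{prop:global} and \ref{prop:exist} and Corollary \ref{cor:half}.
\end{proof}

\section{Examples}\label{sec:examples}
For the ball \eqref{eq:ball}, $F=a+1$, $g=1$, and $h(\pi)=\pi-\pi^2/2$. Hence $\bar\pi=2$, $\iota(2)=-1$, and $k=3(1-e)/D$.

\subsection{Lifting the Bouncing Ball}
\begin{proposition}\label{prop:ball}
	Fix $e\in(0,1)$ and the initial state, and prescribe $(y,v)(T)=(1,0)$. For all sufficiently large $T$, the minimum in \eqref{eq:ball} is attained and equals
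	\[
		J^*=\begin{cases}
			\dfrac23\sqrt6, & e\le\dfrac12,\\[2ex]
			\dfrac{3\sqrt2\,e(1-e)}{(1-e+e^2)^{3/2}}, & e\ge\dfrac12.
		\end{cases}
	\]
\end{proposition}
\begin{proof}
	Let $\alpha=\min(k,2)$. Then $\iota(\alpha)\le-e\alpha$, and the claimed value is $2\sqrt{G(\alpha)}<2$. By Lemma \ref{lem:clock}, for large $T$ every trajectory of cost at most $2$ has $Z\ne\emptyset$. We bound its cost after the last point of $Z$, using the inequality $F^2/2\ge h(\pi)+\pi a$ with $\pi$ affine in time on each flight.

	On a complete flight, let $\pi$ run from $\alpha$ to $\iota(\alpha)$. Then $\int h(\pi)=0$, so the flight costs at least $-\iota(\alpha)w_j-\alpha v_j\ge\alpha(v_{j+1}-v_j)$. These bounds sum to $\alpha v_0$, where $v_0$ is the launch speed of the final flight. On the final flight, of duration $\tau$, let $\pi$ run from $\alpha$ to $0$. It costs at least $\tau G(\alpha)/\alpha-\alpha v_0+\alpha/\tau$. Altogether,
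	\[
		J\ge\frac{\tau G(\alpha)}{\alpha}+\frac\alpha\tau\ge2\sqrt{G(\alpha)}.
	\]
	For equality, let the ball come to rest and wait with $F=0$. End with the model flight \eqref{eq:model} of scale $r_0=G(\alpha)^{-1/2}$, stopped at $\pi=0$, where $(y,v)=(1,0)$. If $e\le1/2$, this flight starts from rest. If $e>1/2$, precede it by the model flights of scales $r_0\rho^{j}$, $j<0$. These obey the impact law and have finite total duration. Every inequality above is then an equality.
\end{proof}
Some values are listed in Table \ref{tab:ball}. The example in \cite{Clark} has $e=0.49$, just below the threshold, so its optimal exits are free of impacts. The example in \cite{ClarkOprea} has $e=0.75^2=9/16$. By Corollary \ref{cor:half}, the single-flight strategy of cost $\frac23\sqrt6$ proposed there is not optimal for any horizon. When that strategy includes a waiting period, \eqref{eq:gain} shows that one extra hop already improves it. The main conclusion of \cite{ClarkOprea}, that optimal trajectories over long horizons are Zeno, is confirmed by Lemma \ref{lem:clock} and Theorem \ref{thm:junction}.

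\begin{table}[ht]
	\centering
	\begin{tabular}{r|cccc}
		$e$ & $\le1/2$ & $9/16$ & $3/4$ & $9/10$\\ \hline
		$J^*$ & $1.633$ & $1.595$ & $1.086$ & $0.440$\\
		$\rho$ & -- & $3.639$ & $1.406$ & $1.114$
	\end{tabular}
	\caption{The optimal cost in Proposition \ref{prop:ball} and the growth factor of the bounces.}
	\label{tab:ball}
\end{table}

\begin{remark}
	If $e>\sqrt3-1$, then $k<1$, and the optimal force constructed above never reaches the weight of the ball. Remaining on the table is then a second trajectory with the same control. The non-uniqueness of impact dynamics found in \cite{Schatzman,Ballard} thus occurs along an optimal control.
\end{remark}

\subsection{Avoiding the Zeno Point}
Consider \eqref{eq:ball} with the terminal cost $\varphi_0$, as in \cite{Clark}. Let $J_\varepsilon$ be the infimum over trajectories that stay at distance greater than $\varepsilon$ from the origin. Let $J_{\mathrm{Zeno}}$ be the cost of letting the ball come to rest and then steering it optimally. It is asked in \cite{Clark} whether $J_\varepsilon\to J_{\mathrm{Zeno}}$ as $\varepsilon\to0$ for a fixed horizon. For $T\ge\zeta_0+\sqrt6$, Lemma \ref{lem:clock} and the Cauchy--Schwarz inequality give
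\[
	J_\varepsilon\ge\frac{(1-e)^2(T-\zeta_0)^2}{8T}\qquad\text{for every }\varepsilon>0,
\]
whereas $J_{\mathrm{Zeno}}\le\frac23\sqrt6$. The answer is therefore negative for every $e\in(0,1)$ and all large $T$. By Proposition \ref{prop:global}, the optimal cost can still be approached with finitely many impacts, provided that lasting contact is allowed.

\section{Conclusions and Future Work}\label{sec:conclusion}
For one actuated contact under positive load, an optimal trajectory has three kinds of junction: a Zeno entry, an exit without impacts, and a reverse Zeno exit. For costs quadratic in the control, the last two are separated by $e=1/2$. Above this value, a solution concept in which resets are well-ordered in time can fail to contain the optimum, and this failure persists under perturbation. Three problems remain open.
\begin{enumerate}
	\item Junctions with zero load admit no such classification for smooth data. They may admit one for affine or analytic data.
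	\item With several constraints, deleting a loop of one contact disturbs the timing of the others. It is not clear what replaces the threshold when contacts are released together.
	\item Active control bounds and contacts whose normal acceleration is not directly actuated are not covered. In both cases $h$ is no longer strongly concave.
\end{enumerate}

\end{document}
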